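\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Instance optimal fast rates in high dimensional\\ linear discriminant analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the excess risk in the discrimination of two high dimensional Gaussian populations, signal by signal and without assuming sparsity. The benchmark is the best classifier, linear or not, that is told the covariance and the magnitudes of the whitened mean differences. An explicit linear rule matches this benchmark up to a factor $1+\epsilon$, a fraction $\epsilon$ of the sample, and a remainder of order $\min(1+s,n^{1/3})/n$, where $s$ is the number of coordinates above the noise level. The remainder has no logarithmic factor and its order is optimal. The covariance may be unknown and diagonal, with $\log p=o(n)$, or unknown and nearly banded. As a consequence we find the exact minimax excess risk over $l^q$ balls with unknown variances, with or without a margin assumption, and attain it adaptively.
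\end{abstract}

\section{Introduction}

An observation $x\in\R^p$ comes from $P_0=\cN(\mu_0,C)$ or from $P_1=\cN(\mu_1,C)$, with $C$ positive definite, and a classifier $g:\R^p\to\{0,1\}$ has to tell which. With equal weights on the classes, its error is
\[\cC(g)=\tfrac12\{P_1(g=0)+P_0(g=1)\}.\]
Put $m_{10}=\mu_1-\mu_0$, $s_{10}=(\mu_0+\mu_1)/2$, $F_{10}=C^{-1}m_{10}$ and
\[\theta=C^{-1/2}m_{10},\qquad \Delta=\|\theta\|.\]
The smallest error is $\cC^*=\Phi(-\Delta/2)$, reached by $\one\{\langle F_{10},x-s_{10}\rangle\ge0\}$. A procedure $\hat g$ is built from independent samples of sizes $n_0$ and $n_1$ from $P_0$ and $P_1$. Its excess risk is $\cE(\hat g)=\E[\cC(\hat g)]-\cC^*$. It is linear if
\begin{equation}\label{gdef}
\hat g(x)=\one\{\langle\hat F_{10},x-\hat s_{10}\rangle\ge0\}.
\end{equation}

Girard \cite{Gir} proved that, for diagonal $C$, $r<\Delta\le R$ and $\log p\ll\sqrt n$, where $n=n_0+n_1$, universal thresholding satisfies
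\begin{equation}\label{girard}
\cE(\hat g)\lesssim\frac{\log p}{rn}\Big(1+\sum_i\min(n\theta_i^2,1)\Big).
\end{equation}
The same theorem gives a rate over $l^q$ balls for false discovery rate (FDR) thresholding, when the variances are known. We have two goals: to replace these upper bounds by the exact difficulty of each $\theta$, and to find the price of not knowing which $\theta$ one faces.

We use the following notation. The effective sample size is $N=n_0n_1/n$, and $\beta=\sqrt N\theta$ is the signal in units of the noise. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z$ is a standard normal variable or vector, independent of everything else. Norms are Euclidean for vectors and operator norms for matrices. We assume $0<\Delta\le R$. Unless stated otherwise, $c$ is a constant that depends only on $R$ and may change from line to line, and $0<\delta\le\delta_0$, where $\delta_0\le1/20$ is small and depends only on $R$.

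For $0<u\le1$, the \emph{oracle risk} $\cE^*_u(\theta)$ is the minimax excess risk, over all procedures, in the following easier problem. There are $\lfloor un_k\rfloor$ observations in class $k$, the matrix $C$ is known, and $C^{-1/2}m_{10}$ is known to equal $\theta$ up to the order and the signs of its coordinates.

The main result is Theorem \ref{main}. Suppose for instance that $C$ is diagonal and unknown, $r\le\Delta\le R$, $n_0\asymp n_1$ and $\log p=o(n)$. Then for each $\epsilon>0$ an explicit linear rule satisfies, for large $n$ and every $\theta$,
\begin{equation}\label{intro}
\cE(\hat g)\le(1+\epsilon)\,\cE^*_{1-\epsilon}(\theta)+O_{\epsilon,r,R}\Big(\frac{\min(1+s,\,n^{1/3})}{n}\Big),\qquad s=\#\{i:|\beta_i|\ge1\}.
\end{equation}
The factor $\log p$ of \eqref{girard} is therefore paid only where the oracle pays it too, and then with the same constant.

The reference result on rates is due to Cai and Zhang \cite{CZ}. For $s$-sparse $F_{10}$, well conditioned $C$ and $\Delta\asymp1$, they show that the minimax excess risk has order $s\log p/n$. This is a worst case statement, up to constants. Their covariance class is wider than ours, so neither result contains the other. Exact minimax constants over $l^q$ balls are known for the estimation of normal means with known variance \cite{DJb,ABDJ}.

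Our benchmark comes from compound decision theory \cite{HR,GR}. For normal means with known variance, Jiang and Zhang \cite{JZ} match the best coordinatewise estimator when its total risk is much larger than $\log^5p$. Liang and Han \cite{LH} compare that estimator with the best permutation equivariant one. The exponent $q/(1+q)$ in \eqref{Kbound} below already occurs in these two papers, multiplied by powers of $\log p$. They give up no part of the sample; by giving up a fraction $\epsilon$ we remove all such powers, which matters when $\log p$ is a power of $n$. Empirical Bayes classifiers were proposed in \cite{GP,DZ}. We know of no bound that compares their excess risk with that of all classifiers at the scale of the fast rate. Our procedure combines two existing ideas: regression on a held out replicate \cite{Aur}, and a monotone fit of the shrinkage function \cite{BZ}.

Section 2 contains the lower bounds. Section 3 defines the procedure and states the main theorem. Section 4 concludes. Section 5 contains the proofs, starting with the general inequality from which the lower bounds follow.

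\section{Lower bounds for all procedures at a given signal}

Let $\Theta=\pm\beta_I$, where the index $I$ and the sign are uniform and independent. Define
\[
M_\beta(t)=p\,\E\big(\Theta-\E[\Theta\mid\Theta+t^{-1/2}Z]\big)^2,\qquad
\Psi(\ell)=\Phi\Big(-\tfrac12\sqrt{(\Delta^2-\ell/N)_+}\Big)-\Phi(-\Delta/2).
\]
The function $M_\beta$ is nonincreasing and at most $N\Delta^2$. The function $\Psi$ converts a squared estimation error into an excess risk. Define also
\[K=K(\theta)=1+\sum_{j\ge1}\log^2(1+k_j),\qquad k_j=\#\{i:j\le|\beta_i|<j+1\}.\]
We show in Section \ref{last} that
\begin{equation}\label{Kbound}
K\le1+\#\{i:|\beta_i|\ge1\},\qquad K\le c\big(1+\|\beta\|_q^{q/(1+q)}\big)\quad(0<q\le2).
\end{equation}
In particular $K\le c(1+N^{1/3})$ for every $p$ and $\theta$.

\begin{proposition}\label{low}
\begin{enumerate}
\item For all $p$, $n_0$, $n_1$, $\theta$ and $0<u\le1$,
\[\cE^*_u(\theta)\ge(1-c\sqrt\delta)\,\Psi\big(M_\beta(u+2\delta)\big)-c\,\delta^{-12}\frac{K}{N\Delta}.\]
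\item There is an absolute constant $c_0>0$, and for each $A\ge1$ a constant $c_A$, with the following property. Let $c_A\le s\le p$ and $c_A(s^3+s\log p)\le N$. For every procedure $\hat g$ there is a model with $C=I$, $\Delta=1$ and $s$ nonzero $\theta_i$ such that
\[\cE(\hat g)\ge A\,\cE^*_{1/A}(\theta)+c_0\frac sN.\]
\end{enumerate}
\end{proposition}

\paragraph{General comments.}
Point 1 bounds the risk of a $p$-dimensional problem, in which the best rule need not be linear, by a one dimensional integral. Point 2 shows that the remainder in \eqref{intro} has the right order. Taking $s\asymp N^{1/3}$, we see that $n^{-2/3}$ cannot be lowered, even if the oracle risk is multiplied by a large constant and the oracle keeps only a small fixed part of the sample.

\paragraph{Structural assumption.}
Nothing is assumed about $\theta$ beyond $\Delta\le R$. The only structure is that no coordinate and no sign is preferred in advance. If a procedure commutes with translations, rescalings and signed permutations of the coordinates, then for diagonal $C$ its excess risk is the same at all signed permutations of $\theta$. That risk is thus at least $\cE_1^*(\theta)$. This covers universal and FDR thresholding, and more generally any symmetric way of thresholding or shrinking Student statistics, even one tuned with knowledge of the $|\theta_i|$.

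\section{Instance optimal rate for a linear discrimination rule}

Assume $\delta N\ge2$. Split the learning set into three parts. Parts $\mathsf A$ and $\mathsf B$ each contain $\lceil\delta n_k\rceil$ observations of class $k$. Part $\mathsf D$ contains the others, of which there are at least $(1-3\delta)n_k$. Let $\hat s_{10}$ be the midpoint of the class means in part $\mathsf A$. Let $\bar m^{\mathsf B}$ and $\bar m^{\mathsf D}$ be the differences of the class means in the other two parts.

Let $\hat C$ be the pooled unbiased covariance matrix of part $\mathsf D$, and let $\hat L$ be an invertible estimate of $C^{-1/2}$ computed from $\hat C$. A subscript $b$ on a matrix means that the entries with $|i-j|>b$ are set to zero. Our main example is $\hat L=\hat C_b^{-1/2}$, as in \cite{BL}, with $\hat L=I$ if $\hat C_b$ is not positive definite. The choice $b=0$ is the usual studentization.

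\paragraph{Definition of the procedure.}
Put
\[T=\sqrt N\,\hat L\bar m^{\mathsf D},\qquad Y_i=\sign(T_i)\,\sqrt N\,(\hat L\bar m^{\mathsf B})_i.\]
Let $\hat v$ minimize $\|Y-v\|^2$ over
\[\cV=\big\{v\in(\{0\}\cup[\delta^2,\infty))^p:\ v_i\le v_j\text{ whenever }|T_i|\le|T_j|\big\}.\]
The rule $\hat g$ is \eqref{gdef} with
\[\hat\beta_i=\sign(T_i)\hat v_i,\qquad\hat F_{10}=\hat L^\top\hat\beta.\]
Thus part $\mathsf D$ ranks the features and part $\mathsf B$ chooses the weight of each rank.

To compute $\hat v$, take the isotonic regression $w$ of $Y$ on $|T|$ and move each $w_i$ to the nearest point of $\{0\}\cup[\delta^2,\infty)$. Indeed $\|Y-v\|^2\ge\|Y-w\|^2+\|w-v\|^2$ on $\cV$, with equality when $v$ is constant on the level sets of $w$. For $b=0$ the whole rule costs $O(np+p\log p)$ operations.

\paragraph{Theoretical result and comments.}
Let $\Gamma=\hat LC^{1/2}$ and $\cG=\{\|\Gamma-I\|\le\delta\}$. The cost of estimating $C$ is measured by
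\[\omega=\E\big[(\|\Gamma\theta-\theta\|^2+\|\Gamma^\top\theta-\theta\|^2)\one_{\cG}\big]+\Delta^2P(\cG^c).\]
As in \cite{Gir}, let $\Omega_q(R,r)$ be the set of models with diagonal $C$, $\|\theta\|_q\le R$ and $\Delta\ge r$.

\begin{theorem}\label{main}
\begin{enumerate}
\item For every $p$, every positive definite $C$ and every $\theta$ with $0<\Delta\le R$,
\begin{equation}\label{upper}
\cE(\hat g)\le(1+c\sqrt\delta)\min\Big\{\Psi\big(M_\beta(1-7\delta)\big),\ \cE^*_{1-9\delta}(\theta)\Big\}+\frac{c\,\delta^{-23}}{\Delta}\Big(\frac KN+\omega\Big).
\end{equation}
\item Fix $0<q<2$ and $0\le r<R$. Let $N\to\infty$, $p/N^{q/2}\to\infty$ and $\log p=o(N)$, and put
\[\rho=\Big(\frac{2\log(p/N^{q/2})}{N}\Big)^{1-q/2}.\]
Use $\hat L=\hat C_0^{-1/2}$ and $\delta=1/\log(N/\log p)$. Then, the infimum being over all procedures,
\[
\sup_{\Omega_q(R,r)}\cE(\hat g)\ \sim\ \inf_{\tilde g}\sup_{\Omega_q(R,r)}\cE(\tilde g)\ \sim\
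\begin{cases}\dfrac{\phi(r/2)}{4r}\,(R^q-r^q)\,\rho&\text{if }r>0,\\[2ex]\sqrt{R^q\rho/(8\pi)}&\text{if }r=0.\end{cases}
\]
\end{enumerate}
\end{theorem}

If $C$ is known we take $\hat L=C^{-1/2}$. Then $\omega=0$ and there is no condition on $p$. Otherwise $\omega$ is bounded as follows.

\begin{lemma}\label{omega}
\begin{enumerate}
\item[(a)] If $C$ is diagonal, $\hat L=\hat C_0^{-1/2}$ and $c\log(pn)\le\delta^2n$, then $\omega\le c\Delta^2/n$.
\item[(b)] Let the eigenvalues of $C$ lie in $[1/\kappa,\kappa]$, let $\hat L=\hat C_b^{-1/2}$, and let $c$ depend on $\kappa$. If $c\{\|C-C_b\|^2+(b+1)^2\log(pn)/n\}\le\delta^2$, then
\[\omega\le c\Delta^2\big\{\|C-C_b\|^2+(b+1)/n\big\}.\]
\end{enumerate}
\end{lemma}

\emph{Comments about point 1.} Inequality \eqref{intro} follows from \eqref{upper}, \eqref{Kbound} and Lemma \ref{omega}(a). By Lemma \ref{omega}(b) it also holds for well conditioned $C$ of known fixed bandwidth. If only $\|C-C_b\|=O(1/b)$, the choice $b\asymp n^{1/3}$ keeps the remainder at $O(n^{-2/3})$ when $\log p=o(n^{1/3})$. Nondiagonal $C$ was left open in \cite{Gir}.

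To compare with \eqref{girard}, recall that soft thresholding of $\cN(x,1)$ at $\lambda\ge0$ has quadratic risk at most $e^{-\lambda^2/2}+\min(x^2,1+\lambda^2)$ \cite{DJa}. Hence
\begin{equation}\label{soft}
tM_\beta(t)\le pe^{-\lambda^2/2}+\sum_i\min(\beta_i^2,1+\lambda^2),\qquad0<t\le1.
\end{equation}
Take $\lambda^2=2\log p$ and $\delta=\delta_0$. For diagonal $C$ we get
\[\cE(\hat g)\le\frac{c}{N\Delta}\Big(1+\sum_i\min(\beta_i^2,\log 2p)\Big).\]
For $n_0\asymp n_1$ this implies the bound \eqref{girard}, and it allows $\log p$ up to a constant times $n$.

The gain can be much more than a logarithm. Let $\theta$ have $s\le N/(50\log p)$ nonzero coordinates, all equal to $\pm s^{-1/2}$. Rounding to $\{0,\pm\sqrt{N/s}\}$ shows that $M_\beta(1/2)\le c$, so $\cE(\hat g)\le c\log^2(1+s)/N$. The rate $s\log p/N$ of \cite{Gir,CZ} can be of order one for such signals.

\emph{Comments about point 2.} The rule uses none of $q$, $R$, $r$ or the variances. The second point of the theorem in \cite{Gir} needs known variances, has no matching lower bound, and inherits from \cite{ABDJ} the restriction $\log^5p\lesssim n^{q/2}\lesssim p^{1-\gamma}$ for some $\gamma>0$. The factor $R^q-r^q$ has a simple meaning. The least favourable signal spends $r^q$ of its $l^q$ budget on one large coordinate, to meet the margin assumption, and hides the rest just below the detection threshold.

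\section{Conclusions}

Ranking the features and fitting monotone weights on a small held out sample is, to first order, as good as knowing the covariance and all the magnitudes $|\theta_i|$. Under a margin assumption the additive price is at most of order $n^{-2/3}$, and this order is attained. Exact adaptive minimaxity over $l^q$ balls is one consequence.

The result has limits. It needs $\Delta\le R$ and a covariance that can be estimated in operator norm, and we do not claim that the term $\omega$ is optimal. The powers of $\delta$ have not been optimized, so \eqref{upper} is not meant as a numerical guarantee for small samples, and we report no simulations. The theorem concerns a new rule. It does not decide whether the FDR rule of \cite{Gir} keeps its rate with estimated variances.

\section{Proofs}

\subsection{Fundamental Theorem}

For a random vector $\bT$ with finitely many values, let $V_t$ be its posterior covariance given $\bT+t^{-1/2}Z$, and let $M^*(t)=\E\tr V_t$.

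\begin{theorem}\label{fund}
Suppose that $\|\bT\|=\sqrt N\Delta$ almost surely, and let $0<u\le1$. For every procedure $\hat g$ based on $\lfloor un_k\rfloor$ observations of class $k$, there is a model with $C=I$ and $\beta$ in the support of $\bT$ such that
\[\cE(\hat g)\ge(1-c\delta)\,\Psi\big(M^*(u+\delta)\big)-c\,\delta^{-2}/N.\]
\end{theorem}

\noindent\textbf{Comments.}
\begin{enumerate}
\item The fundamental theorem of \cite{Gir} relates the excess risk of a linear rule to an estimation error, up to constants. Theorem \ref{fund} applies to all rules and has the sharp constant.
\item We use two known identities, valid for any $\bT$ with finitely many values \cite{GSV,PP}. With $I$ the mutual information and a dot for $d/dt$,
\begin{equation}\label{immse}
\frac{d}{dt}I(\bT;\bT+t^{-1/2}Z)=\tfrac12M^*(t),\qquad\dot M^*(t)=-\E\tr V_t^2.
\end{equation}
In dimension one, direct differentiation shows that the posterior mean $h$ satisfies $h'=tV_t$.
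\item We also use the following fact.
\begin{quote}
(F) If the support of $\bT$ has diameter at most $2$ and $t\le2$, the Bayes quadratic risk of each coordinate is at least $e^{-2}$ times its variance.
\end{quote}
To see this, let $\bT'$ be an independent copy of $\bT$, let $f_x$ be the density of $x+t^{-1/2}Z$, and let $f=\E f_{\bT}$. The risk equals $\frac12\E[(\Theta_i-\Theta_i')^2\int f_{\bT}f_{\bT'}/f]$. By Cauchy--Schwarz, $\int f_xf_y/f\ge(\int\sqrt{f_xf_y})^2=e^{-t\|x-y\|^2/4}$.
\end{enumerate}

\subsection{Four lemmas}

\begin{lemma}\label{psi}
Let $\psi=\phi(\Delta/2)/(4N\Delta)$.
\begin{enumerate}
\item[(a)] $\Psi(\ell)\le\psi\ell\,\{1+c\ell/(N\Delta^2)\}$ for $\ell\ge0$, and $\Psi(\ell)\ge\psi\ell\ge\ell/(cN\Delta)$ for $0\le\ell\le N\Delta^2$.
\item[(b)] $\Psi(\ell')\le(1+c\sqrt\delta)\Psi(\ell)+(\ell'-\ell)_+/(\sqrt\delta N\Delta)$ for $\ell,\ell'\ge0$.
\item[(c)] If $U\ge0$, $\E U\le m$ and $\Var U\le2\delta^4N\Delta^2m$, then $\E\Psi(U)\le(1+c\sqrt\delta)\Psi(m)$.
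\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Psi$ is nondecreasing, and constant beyond $N\Delta^2$. For $x=\ell/(N\Delta^2)\le1$ it is the integral of $\phi$ over $[\frac\Delta2\sqrt{1-x},\frac\Delta2]$. The length of this interval lies between $\Delta x/4$ and $\Delta x(1+x)/4$. The integrand lies between $\phi(\Delta/2)$ and $\phi(\Delta/2)e^{R^2x/8}$. This gives (a).

For (b) we may assume $x\le x'=\ell'/(N\Delta^2)\le1$. Then $\Psi(\ell')-\Psi(\ell)\le\frac\Delta2(\sqrt{1-x}-\sqrt{1-x'})$. If $x\le1/2$, this is at most $\Delta(x'-x)$. If $x>1/2$, it is at most $\Delta\sqrt{x'-x}\le\sqrt\delta\Delta+\Delta(x'-x)/\sqrt\delta$, and $\Delta\le c\Psi(\ell)$ by (a).

Part (c) is trivial for $m\ge N\Delta^2$. For $m\le\delta^2N\Delta^2$ we have $\E U^2\le3\delta^2N\Delta^2m$, and (a) applies. In the remaining case $\E(U-m)_+\le\sqrt{\Var U}\le2\delta m$, and we use (b) and then (a).
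\end{proof}

Call $\{i:\lfloor|\beta_i|\rfloor=j\}$ the $j$th bin. Let $z_0=0$, and for a nonempty bin $j\ge1$ let $z_j$ be the mean of the $|\beta_i|$ in it. Let $\mathbf z\in\R^p$ have coordinates $z_{\lfloor|\beta_i|\rfloor}$, and put $W_\beta=\sum_i(|\beta_i|-\mathbf z_i)^2$.

\begin{lemma}\label{scalar}
Let $0<t\le2$, $X=\Theta+t^{-1/2}Z$ and $h(x)=\E[\Theta\mid X=x]$.
\begin{enumerate}
\item[(a)] $W_\beta\le e^2M_\beta(t)$.
\item[(b)] $p\,\E[h(X)^2\one\{|h(X)|<\eta\}]\le c\eta M_\beta(t)$ for $0<\eta\le1/2$, with $c$ absolute.
\item[(c)] If $t+\delta\le2$, then $\sqrt{M_{\beta'}(t+\delta)}\le\sqrt{M_\beta(t)}+4\pi\|\beta'-\beta\|/\delta$ for all $\beta'\in\R^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reveal the bin of $|\Theta|$, and also the sign of $\Theta$ if $|\Theta|\ge1$. This can only lower the Bayes risk. The conditional supports have diameter at most $2$, and the mean conditional variance is $W_\beta/p$. Apply (F).

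(b) The function $g=h\one\{|h|<\eta\}$ is odd, and
\[p\,\E g(X)^2=p\,\E[\Theta g(X)]=\sum_i\beta_i\,\E g(\beta_i+t^{-1/2}Z).\]
If $|\beta_i|\ge1$, then $|\beta_ig|\le4\eta(h-\beta_i)^2$ pointwise. If $|\beta_i|<1$, we use $\E g(t^{-1/2}Z)=0$ and the total variation distance between two normal laws to get $|\E g(\beta_i+t^{-1/2}Z)|\le2\eta|\beta_i|$. The sum is at most $4\eta M_\beta(t)+2\eta W_\beta$.

(c) Let $e=\beta'-\beta$ and $(\Theta,G)=\pm(\beta_I,e_I)$. For $0\le s\le1$ put $\Theta_s=\Theta+sG$, $M_s=M_{\beta+se}$ and $I_s(\tau)=pI(\Theta_s;X_s)$, where $X_s=\sqrt\tau\Theta_s+Z$ has density $f$. Differentiate the entropy of $f$ in $s$ and integrate by parts. Since $(f'/f)(X_s)=\sqrt\tau\,\E[\Theta_s|X_s]-X_s$, we obtain
\[\partial_sI_s(\tau)=-p\sqrt\tau\,\E[G\,(f'/f)(X_s)]=p\tau\,\E\big[G(\Theta_s-\E[\Theta_s|X_s])\big].\]
So $|\partial_sI_s(\tau)|\le2\|e\|\sqrt{M_s(\tau)}$ for $\tau\le2$.

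On $[t,t+\delta]$ let $w(\tau)=\frac2\delta\sin^2(\pi(\tau-t)/\delta)$. Then $\int w=1$ and $\int w'^2/w=4\pi^2/\delta^2$. By \eqref{immse}, $J(s):=\int wM_s=-2\int w'I_s$. Cauchy--Schwarz gives $|J'(s)|\le8\pi\|e\|\sqrt{J(s)}/\delta$, hence $\sqrt{J(1)}\le\sqrt{J(0)}+4\pi\|e\|/\delta$. Finally $M_{\beta'}(t+\delta)\le J(1)$ and $J(0)\le M_\beta(t)$.
\end{proof}

For $v\in[0,\infty)^p$ put $H(v)=\sum_{a>0}\log(1+\#\{i:v_i=a\})$. The value $0$ is not counted, and this is why $p$ does not enter the remainders.

\begin{lemma}\label{round}
For $0<\eta\le1/2$ there is a nondecreasing map $Q:[0,\infty)\to\{0\}\cup[\eta,\infty)$, depending on $\beta$ and vanishing exactly on $[0,\eta)$, such that for all $v\in[0,\infty)^p$
\[\sum_{i:\,v_i\ge\eta}(Q(v_i)-v_i)^2+H(Q(v))\le3\eta^2\|v-\mathbf z\|^2+c\,\eta^{-10}K.\]
\end{lemma}

\begin{proof}
Form a grid from $\eta^2\mathbb Z$ and, for each nonempty bin $j\ge1$, the points
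\[z_j\pm(1+\eta)^{-l},\qquad0\le l\le l_j=\lceil\eta^{-1}\log(1+k_j)\rceil.\]
For $y\ge\eta$ let $Q(y)$ be the smallest grid point that is at least $y$.

Put $x=v-\mathbf z$, and let $i$ be in bin $j$ with $v_i\ge\eta$. If $j=0$ or $|x_i|\ge1$, the rounding error is at most $\eta^2\le\eta|x_i|$. Otherwise it is at most the larger of $\eta|x_i|$ and $2(1+\eta)^{-l_j}\le2k_j^{-1/2}$. There are at most $cK$ nonempty bins, so the first sum is at most $\eta^2\|x\|^2+cK$.

The function $H$ is subadditive over partitions of the indices. The indices with $|x_i|>1/\eta$ contribute at most their number, which is at most $\eta^2\|x\|^2$. The other indices of bin $j$ are sent to at most
\[c\eta^{-3}+c\eta^{-1}\sum_{j'\ge1,\ |j'-j|\le c/\eta}\log(1+k_{j'})\]
grid points. Each of these points contributes at most $\log(1+k_j)$, where $k_0$ is defined as the number of indices in bin $0$ with $v_i\ge\eta$. Sum over $j\ge0$ and use $2ab\le a^2+b^2$. The total is at most $c\eta^{-3}\{K+\log^2(1+k_0)\}$. Since $k_0\le\|x\|^2/\eta^2$ and $\log^2(1+k_0)\le c\sqrt{k_0}$, the last term is at most $c\eta^{-4}\|x\|\le\eta^2\|x\|^2+c\eta^{-10}$.
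\end{proof}

The next lemma adapts the argument of Bellec \cite{Bel} to a nonconvex set. The gap between $0$ and $\delta^2$ removes the term $\log p$ that the zero coordinates would otherwise cost.

\begin{lemma}\label{iso}
Let $\cV$ be the set of nonincreasing sequences of length $p$ with values in $\{0\}\cup[\delta^2,\infty)$. Let $Y=v^*+\xi$, where $v^*\in\R^p$ and $\xi$ is centered Gaussian with covariance at most $(2/\delta)I$. Let $\hat v$ minimize $\|Y-v\|^2$ over $\cV$. For each $v\in\cV$ there are random variables $\Xi,S\ge0$ such that
\[\|\hat v-v^*\|^2\le(1+8\delta)\|v-v^*\|^2+2\Xi,\qquad\langle\hat v,v^*\rangle\ge-S\|\hat v\|,\]
\[\E\Xi\le c\delta^{-2}H(v)+c\delta^{-9},\qquad\E S^2\le c\delta^{-8}.\]
\end{lemma}

\begin{proof}
Let $\Xi=\sup_{w\in\cV}\{2\langle\xi,w-v\rangle-\delta\|w-v\|^2\}$. Comparing $\hat v$ with $v$ gives
\[\|\hat v-v^*\|^2\le\|v-v^*\|^2+\delta\|\hat v-v\|^2+\Xi.\]
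The first inequality follows from $\|\hat v-v\|^2\le2\|\hat v-v^*\|^2+2\|v-v^*\|^2$.

For an interval $J$ of indices, let $S_J$ be the largest initial partial sum of $(\xi_i-\delta^3/4)_{i\in J}$, the empty sum included. Summation by parts gives
\[\sum_{i\in J}(\xi_i-\delta^3/4)w_i\le S_J\max_{i\in J}w_i,\qquad w\in\cV.\]
Put $S=S_{\{1,\dots,p\}}$. Comparing $\hat v$ with $0$ and using $\hat v_i^2\ge\delta^2\hat v_i$, we get the second inequality:
\[-\langle\hat v,v^*\rangle\le\langle\xi,\hat v\rangle-\|\hat v\|^2/2\le S\|\hat v\|.\]

Both $\Xi$ and $S^2$ are convex in $\xi$. After adding independent noise and using Jensen's inequality, we may assume that $\xi\sim\cN(0,(2/\delta)I)$. The exponential maximal inequality gives $P(S_J>x)\le e^{-\delta^4x/4}$, so $\E S_J^2\le32\delta^{-8}$.

Now split $\Xi$ over the level sets $J$ of $v$. On a positive level set $w-v$ is nonincreasing. Its contribution is thus at most $\|\Pi\xi_J\|^2/\delta$, where $\Pi$ is the projection on the monotone cone. In dimension $k$ one has $\E\|\Pi Z\|^2=\sum_{l\le k}1/l$ \cite{ALMT}, so the mean contribution is at most $4\delta^{-2}\log(1+|J|)$. On the zero level set, put $a=\max_Jw_i$. Then $\delta\|w_J\|^2\ge\frac{\delta^3}2\sum_Jw_i+\frac\delta2a^2$, so the contribution is at most $2aS_J-\delta a^2/2\le2S_J^2/\delta$.
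\end{proof}

\subsection{Proof of Theorem \ref{main}}

Steps 1 to 4 prove point 1, and Step 5 proves point 2. Every classifier satisfies $\cC(g)-\cC^*\le1-2\cC^*\le\Delta$, so the event $\cG^c$ contributes at most $\omega/\Delta$. In Steps 1 to 3 we condition on $\hat L$, which is independent of the class means, and we assume that $\cG$ holds. Put
\[\beta'=\Gamma\beta,\qquad\varepsilon^2=\|\Gamma\beta-\beta\|^2+\|\Gamma^\top\beta-\beta\|^2,\qquad M=M_\beta(1-7\delta),\qquad\Lambda=M+\delta^{-3}\varepsilon^2.\]
The $|T_i|$ are almost surely distinct and nonzero. Given part $\mathsf D$, and after ordering the indices by decreasing $|T_i|$, Lemma \ref{iso} applies with $v_i^*=\sign(T_i)\beta_i'$.

\medskip\noindent\textbf{Step 1: from the excess risk to a quadratic loss.}
We have $C^{1/2}\hat F_{10}=\Gamma^\top\hat\beta$. Let
\[\cL=\|\Gamma^\top\hat\beta-\beta\|^2,\qquad d=\langle\Gamma^\top\hat\beta,\theta\rangle/\|\Gamma^\top\hat\beta\|,\]
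with $d=0$ if $\hat\beta=0$. The vector $\hat s_{10}-s_{10}$ is independent of $\hat F_{10}$ and has law $\cN(0,\sigma^2C)$ with $\sigma^2\le1/(4\delta N)$. The error averaged over part $\mathsf A$ is therefore
\begin{equation}\label{centre}
\Phi\Big(-\frac{d}{2\sqrt{1+\sigma^2}}\Big)\le\Phi(-d/2)+\Delta\sigma^2.
\end{equation}

If $d\ge0$, the inequality $\cL\ge N(\Delta^2-d^2)$ gives $\Phi(-d/2)-\cC^*\le\Psi(\cL)$. If $d<0$, then $\cL\ge N\Delta^2$ and $\Phi(-d/2)-\cC^*\le\Psi(\cL)+|d|$. In that case we use $\langle\Gamma^\top\hat\beta,\beta\rangle=\langle\hat v,v^*\rangle$, $\|\Gamma^\top\hat\beta\|\ge\|\hat v\|/2$ and Lemma \ref{iso} to get
\[|d|\le\frac{2S}{\sqrt N}\le\frac{2S\sqrt{\cL}}{N\Delta}\le\frac{\delta\cL+S^2/\delta}{N\Delta}.\]
Hence
\begin{equation}\label{step1}
\E[\cC(\hat g)]-\cC^*\le\E\Psi(\cL)+\frac{\delta\,\E\cL+c\delta^{-9}}{N\Delta}.
\end{equation}

\medskip\noindent\textbf{Step 2: an ideal shrinkage rule whose loss is concentrated.}
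The function $\sqrt{M_{\beta'}}$ takes its values in $(0,\|\beta'\|]$. By the mean value theorem there is $t\in[1-6\delta,1-5\delta]$ such that, with $M_1=M_{\beta'}(t)$,
\begin{equation}\label{goodt}
-\dot M_{\beta'}(t)\le2\delta^{-1}\|\beta'\|\sqrt{M_1}.
\end{equation}
Lemma \ref{scalar}(c) gives
\begin{equation}\label{M1}
M_1\le M_{\beta'}(1-6\delta)\le(1+\delta)M+c\delta^{-3}\varepsilon^2\le c\Lambda.
\end{equation}
Let $h$ be the posterior mean associated with $\beta'$ and $t$. It is odd and nondecreasing. Put $\ell_i(x)=(h(x)-\beta_i')^2$ and $X_i=\beta_i'+t^{-1/2}Z$, so that $\sum_i\E\ell_i(X_i)=M_1$.

The vector $T$ has law $\cN(\beta',\tau^2\Gamma\Gamma^\top)$ with $1\le\tau^2\le(1-3\delta)^{-1}$. So $(1-\delta)^2\le\Var T_i\le(1-5\delta)^{-1}\le1/t$. Comparing densities,
\begin{equation}\label{dom}
\E f(T_i)\le(1+c\delta)\,\E f(X_i)\qquad\text{for every }f\ge0.
\end{equation}
Let $y=\delta^2\|\beta\|$, $f_i=(\ell_i-y^2)_+$ and
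\[\cL_0=\sum_i\ell_i(T_i),\qquad U=\sum_i\big\{\min(\ell_i(T_i),y^2)+\E f_i(X_i)\big\}.\]
By \eqref{dom}, both $\E\cL_0$ and $\E U$ are at most $m:=(1+c\delta)M_1$.

The correlation matrix of $T$ has norm at most $(1+\delta)^2/(1-\delta)^2\le2$. By Schur's product theorem, so do all its entrywise powers. Expanding in Hermite polynomials, we get $\Var\sum_ig_i(T_i)\le2\sum_i\Var g_i(T_i)$ for all bounded $g_i$. Thus $\Var U\le2y^2m$, and Lemma \ref{psi}(c) gives
\begin{equation}\label{PsiU}
\E\Psi(U)\le(1+c\sqrt\delta)\Psi(m).
\end{equation}

It remains to compare $\cL_0$ with $U$. We use the inequality $\E|f(Z)-\E f(Z)|\le\sqrt{\pi/2}\,\E|f'(Z)|$ for Lipschitz $f$ \cite{Pis}. Here $|f_i'|\le2\ell_ih'/y$. Also $\sum_i\E[\ell_i(X_i)h'(X_i)]=-t\dot M_{\beta'}(t)$, by $h'=tV_t$ and \eqref{immse}. With \eqref{dom} and \eqref{goodt} this gives
\begin{equation}\label{L0U}
\E(\cL_0-U)_+\le\sum_i\E|f_i(T_i)-\E f_i(X_i)|\le\frac{-c\dot M_{\beta'}(t)}{y}\le c\delta^{-3}\sqrt{M_1}\le\delta M_1+c\delta^{-7}.
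\end{equation}

\medskip\noindent\textbf{Step 3: the monotone fit imitates the ideal rule.}
Let $v^0_i=h(|T_i|)$, so that $\|v^0-v^*\|^2=\cL_0$. Let $v=Q(v^0)$, where $Q$ is the map of Lemma \ref{round} for $\beta$ and $\eta=\delta^2$. Then $v\in\cV$, and $v$ depends only on part $\mathsf D$.

We have $\|v^0-\mathbf z\|\le\sqrt{\cL_0}+\varepsilon+\sqrt{W_\beta}$, so $\E\|v^0-\mathbf z\|^2\le c\Lambda$ by Lemma \ref{scalar}(a). By \eqref{dom} and Lemma \ref{scalar}(b) applied to $\beta'$, the coordinates with $v_i^0<\delta^2$ contribute at most $c\delta^2M_1$ to $\E\|v-v^0\|^2$. Lemma \ref{round} now gives
\[\E\|v-v^0\|^2\le c\delta^2\Lambda+c\delta^{-20}K,\qquad\E H(v)\le c\delta^4\Lambda+c\delta^{-20}K.\]
From $\Gamma^\top\hat\beta-\beta=\Gamma^\top(\hat\beta-\beta')+\Gamma^\top(\beta'-\beta)+(\Gamma^\top\beta-\beta)$ we get $\sqrt{\cL}\le(1+\delta)\|\hat v-v^*\|+3\varepsilon$. So, by Lemma \ref{iso},
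\[\cL\le(1+c\delta)\cL_0+c\delta^{-1}\big(\|v-v^0\|^2+\varepsilon^2\big)+c\,\Xi.\]
Together with \eqref{M1} and \eqref{L0U}, this yields
\begin{equation}\label{LU}
\E(\cL-U)_+\le c\delta\Lambda+c\delta^{-22}K,\qquad\E\cL\le c\Lambda+c\delta^{-22}K.
\end{equation}

\medskip\noindent\textbf{Step 4: end of the proof of point 1.}
Apply Lemma \ref{psi}(b) with $(\ell',\ell)=(\cL,U)$ and then with $(\ell',\ell)=(m,M)$. By \eqref{step1}, \eqref{M1}, \eqref{PsiU} and \eqref{LU}, the excess risk given $\hat L$ is at most
\[(1+c\sqrt\delta)\Psi(M)+c\,\frac{\sqrt\delta M+\delta^{-4}\varepsilon^2+\delta^{-23}K}{N\Delta}.\]
Lemma \ref{psi}(a) gives $M/(N\Delta)\le c\Psi(M)$, and $\E[\varepsilon^2\one_{\cG}]\le N\omega$. This proves \eqref{upper} with the first term of the minimum. The second term follows from point 1 of Proposition \ref{low} with $u=1-9\delta$.

\medskip\noindent\textbf{Step 5: the case of $l^q$ balls.}
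On $\Omega_q(R,r)$ we have $\Delta\le\|\theta\|_q\le R$. Also $\delta\to0$ and $\delta^{-1}\le\log N$. Lemma \ref{omega}(a) applies for large $N$, because $\log(pn)/n=O(\log p/N)=O(e^{-1/\delta})$.

We first check that the remainders in \eqref{upper} and in Proposition \ref{low} are negligible. Note that $\rho\ge N^{q/2-1}$ for large $N$. If $r>0$, they are $O(N^{q/(2+2q)-1}\log^{23}N)=o(\rho)$ by \eqref{Kbound}. If $r=0$, the models with $\Delta\le N^{-1/2}$ have excess risk at most $N^{-1/2}=o(\sqrt\rho)$. For the other models $K\le c\sqrt N\Delta$, and the remainders are $O(N^{-1/2}\log^{23}N)=o(\sqrt\rho)$.

\emph{Upper bound.} Let $\lambda^2=2\log(p/N^{q/2})\to\infty$ and $l^2=(1+\lambda^2)/N\to0$. At most $R^ql^{-q/2}$ coordinates of $\theta$ exceed $\sqrt l$ in absolute value. They contribute $o(l^{2-q})$ to $\sum_i\min(\theta_i^2,l^2)$. The other coordinates have squared norm at most $R^ql^{1-q/2}\to0$. So the large coordinates have $l^2$ norm, and hence $l^q$ norm, at least $r-o(1)$. The small ones therefore contribute at most $(R^q-r^q+o(1))l^{2-q}$. By \eqref{soft}, uniformly on $\Omega_q(R,r)$,
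\[M_\beta(1-7\delta)\le(R^q-r^q+o(1))N\rho.\]
If $r>0$, we conclude with Lemma \ref{psi}(a), since $\phi(\Delta/2)/\Delta$ is decreasing. If $r=0$, we use $\Psi(\ell)\le\frac12\phi(0)\sqrt{\ell/N}$.

\emph{Lower bound.} We add one large coordinate to the usual least favourable configuration \cite{DJb}. Fix $0<\epsilon<1$, and put $a=(1-\epsilon)\lambda$ and $k=\lfloor(R^q-r^q)N^{q/2}a^{-q}\rfloor$. Then $k\to\infty$ and $k=o(N^{q/2})$. Let
\[\beta=(\sqrt Nr,a,\dots,a,0,\dots,0),\]
with $k$ entries equal to $a$. With $C=I$, all signed permutations of $\theta=\beta/\sqrt N$ give models in $\Omega_q(R,r)$. The minimax risk is thus at least $\cE_1^*(\theta)$.

Let $t=1+2\delta$, and reveal whether the random index that defines $\Theta$ equals $1$. If it does not, the posterior mean at any $|x|\le a+\sqrt\lambda$ is bounded in absolute value by
\[\frac{ak}{p-1-k}\,e^{ta|x|-ta^2/2}\le a\exp\big(-\lambda^2/2+ta^2/2+ta\sqrt\lambda\big)=o(a).\]
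Given $\Theta=\pm a$, the observation lies in this range with probability tending to one. Hence
\[M_\beta(t)\ge(1-o(1))ka^2\sim(1-\epsilon)^{2-q}(R^q-r^q)N\rho.\]
If $r>0$, then $\Delta\to r$ and Lemma \ref{psi}(a) applies. If $r=0$, then $N\Delta^2=ka^2$ and $\Psi(M_\beta(t))\sim\phi(0)\Delta/2$. Apply point 1 of Proposition \ref{low} and let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{fund}}

Let $w=n_0/n$. Draw $\theta=\bT/\sqrt N$, and take $C=I$, $\mu_1=w\theta$ and $\mu_0=-(1-w)\theta$. The sample is equivalent to one Gaussian observation of $\theta$, with precision
\[\lfloor un_1\rfloor w^2+\lfloor un_0\rfloor(1-w)^2\le uN.\]
For $t\ge u$, replacing it by $\bT+t^{-1/2}Z$ can only lower the Bayes error.

Condition on this observation. Let $\bar\theta$ be the posterior mean of $\theta$, and let $Q_k$ be the law of a new point of class $k$. The best conditional error is $\frac12\{1-\mathrm{TV}(Q_0,Q_1)\}$. Let $\zeta,\zeta'$ be independent posterior copies of $\theta-\bar\theta$. They are centered and $|\langle\zeta,\zeta'\rangle|\le4R^2$. The usual second moment formula for Gaussian mixtures gives
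\[\chi^2\big(Q_1\,\|\,\cN(w\bar\theta,I)\big)=\E e^{w^2\langle\zeta,\zeta'\rangle}-1\le c\,\E\langle\zeta,\zeta'\rangle^2=c\tr V_t^2/N^2.\]
The same bound holds for $Q_0$ and $\cN(-(1-w)\bar\theta,I)$. By the triangle inequality for total variation, the conditional error is at least $\Phi(-\|\bar\theta\|/2)-c(\tr V_t^2)^{1/2}/N$.

The map $x\mapsto\Phi(-\sqrt x/2)$ is convex, and $\E\|\bar\theta\|^2=\Delta^2-M^*(t)/N$. By Jensen's inequality and \eqref{immse}, the prior average of $\cE(\hat g)$ is at least
\[\Psi(M^*(t))-c\,(-\dot M^*(t))^{1/2}/N.\]

We now choose a time at which the posterior covariance is small, an idea taken from stochastic localization \cite{Eld}. The function $(\delta M^*+\delta^{-2})^{-1}$ takes its values in $(0,\delta^2]$. Its derivative is therefore at most $\delta$ at some $t\in[u,u+\delta]$, which means that
\[(-\dot M^*(t))^{1/2}\le\delta M^*(t)+\delta^{-2}.\]
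Lemma \ref{psi}(a) gives $M^*(t)/N\le c\Psi(M^*(t))$. Since $M^*(t)\ge M^*(u+\delta)$, the theorem follows. \qed

\subsection{Proof of Proposition \ref{low} point 1}

Let $\bT$ be a uniform signed permutation of $\beta$. Each coordinate has the law of $\Theta$, so $M^*\le M_\beta$. We need an approximate converse. We obtain it by rounding and counting types, a method used for permutation mixtures in \cite{TP,HNSW}.

Let $P$ be the law of $\sqrt2\,\bT+Z$ and let $f$ be its one dimensional marginal. Define $\tilde P$ and $\tilde f$ in the same way from $\tilde\beta=Q(|\beta|)$, where $Q$ is the map of Lemma \ref{round} with $\eta=\delta$. By \eqref{immse}, $\frac12\int_0^2(M_\beta-M^*)$ is the sum of the marginal entropies of $P$ minus its joint entropy. Hence
\[\frac12\int_0^2(M_\beta-M^*)=\KL(P\|f^{\otimes p})\le\KL(P\|\tilde f^{\otimes p}).\]

Let $p_a$ be the multiplicity of the value $a$ in $\tilde\beta$. Let $\pi_0$ be the probability that $p$ independent draws from the empirical law of $\tilde\beta$ have exactly these multiplicities. Then $\tilde f^{\otimes p}\ge\pi_0\tilde P$. The sequence $\varpi(k)=e^{-k}k^k/k!$ is nonincreasing and at least $(1+k)^{-2}$, so
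\[\pi_0=\frac{\prod_{a\ge0}\varpi(p_a)}{\varpi(p)}\ge\prod_{a>0}\varpi(p_a)\ge e^{-2H(\tilde\beta)}.\]
It follows that $\KL(P\|\tilde f^{\otimes p})\le2H(\tilde\beta)+\KL(P\|\tilde P)$.

Let $\nu_x=\frac12\cN(\sqrt2x,1)+\frac12\cN(-\sqrt2x,1)$. By convexity, $\KL(P\|\tilde P)\le\sum_i\KL(\nu_{|\beta_i|}\|\nu_{\tilde\beta_i})$, and each term is at most $(|\beta_i|-\tilde\beta_i)^2$. If $|\beta_i|<\delta$, then $\tilde\beta_i=0$, and we use instead
\[\KL(\nu_{|\beta_i|}\|\nu_0)\le\log\big(1+\chi^2(\nu_{|\beta_i|}\|\nu_0)\big)=\log\cosh(2\beta_i^2)\le2\delta^2\beta_i^2.\]
Lemma \ref{round} with $v=|\beta|$ now gives
\[\int_0^2(M_\beta-M^*)\le c\delta^2W_\beta+c\delta^{-10}K.\]
The integrand is nonnegative and both functions are nonincreasing. Restrict the integral to $[u+\delta,u+2\delta]$ and use Lemma \ref{scalar}(a):
\[M_\beta(u+2\delta)-M^*(u+\delta)\le c\delta M_\beta(u+2\delta)+c\delta^{-11}K.\]
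By Lemma \ref{psi}(b) and (a),
\[\Psi(M^*(u+\delta))\ge(1-c\sqrt\delta)\Psi(M_\beta(u+2\delta))-c\delta^{-12}K/(N\Delta).\]
Theorem \ref{fund} completes the proof. \qed

\subsection{Proof of Proposition \ref{low} point 2}

Here $R=\Delta=1$, so the constants $c$ are absolute. Let $a\ge4$ be a constant that depends on $A$ and is chosen below. Let $\chi_2,\dots,\chi_s$ be independent and uniform on $\{0,1\}$, and put
\[\beta_j=a(j+\sqrt{\log p})+\chi_j\quad(2\le j\le s),\qquad\beta_1=\Big(N-\sum_{j=2}^s\beta_j^2\Big)^{1/2},\qquad\beta_j=0\quad(j>s).\]
For $c_A$ large, $\sum_{j\ge2}\beta_j^2\le N/10$. Then $\beta_1\ge3\beta_s$, and changing one $\chi_j$ moves $\beta_1$ by at most $1$. Apply (F) to the $j$th coordinate after revealing all the other bits. For this prior we get $M^*(2)\ge(s-1)/(4e^2)$. Theorem \ref{fund}, with $u=1$ and $\delta=\delta_0$, and Lemma \ref{psi}(a) give a model in this family with $\cE(\hat g)\ge2c_0s/N$, where $c_0>0$ is absolute, once $s$ is large enough.

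We now bound the oracle risk of that model. The oracle splits its sample into two halves, each with at least $n_k/(4A)$ observations of class $k$. The first half gives $\beta+\sigma Z$ with $\sigma^2\le4A$. Round each coordinate to the nearest point of the known set $\{0,\pm\beta_1,\dots,\pm\beta_s\}$, and call the result $\tilde\beta$. The error in coordinate $i$ is at most $2\sigma|Z_i|$. It vanishes unless $\sigma|Z_i|\ge a/4$. If $\beta_i=0$, it vanishes unless $\sigma|Z_i|\ge a(2+\sqrt{\log p})/2$. Hence $\E\|\tilde\beta-\beta\|^2\le\epsilon_as$, where $\epsilon_a\to0$ as $a\to\infty$ for fixed $A$, uniformly in $p$.

The oracle uses \eqref{gdef} with $\hat F_{10}=\tilde\beta$ and the midpoint of the second half. By \eqref{centre} and Lemma \ref{psi}(a), and the trivial bound when $\|\tilde\beta-\beta\|^2\ge N$,
\[\cE^*_{1/A}(\theta)\le c(\epsilon_as+A)/N.\]
Choose $a$ and then $c_A$ so large that $A$ times this bound is at most $c_0s/N$. \qed

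\subsection{Proof of (\ref{Kbound}) and of Lemma \ref{omega}}\label{last}

We have $\log^2(1+k)\le\min(k,ck^{1/4})$, which gives the first bound in \eqref{Kbound}. For the second, let $J=\|\beta\|_q^{q/(1+q)}$, so that $\sum_jj^qk_j\le J^{1+q}$. If $J<1$, then $K=1$. Otherwise $\sum_{j>J}k_j\le J$, and H\"older's inequality gives
\[\sum_{j\le J}k_j^{1/4}\le J^{(1+q)/4}\Big(\sum_{j\le J}j^{-q/3}\Big)^{3/4}\le cJ.\]

We turn to Lemma \ref{omega}(b), with constants that depend on $\kappa$. The matrix $\hat C$ has $\nu\ge n/2$ degrees of freedom. Let $\cG'=\{\|\hat C_b-C\|\le\delta/c_1\}$, with $c_1$ large. We have $\|\hat C_b-C_b\|\le(2b+1)\max_{ij}|\hat C_{ij}-C_{ij}|$. Bernstein's inequality and the assumption therefore give
\[P(\cG'^c)\le2p^2\exp\{-n\delta^2/(c(b+1)^2)\}\le1/n.\]
On $\cG'$ the eigenvalues of $\hat C_b$ are at least $1/(2\kappa)$, and
\[\hat L-C^{-1/2}=\frac1\pi\int_0^\infty(\hat C_b+zI)^{-1}(C-\hat C_b)(C+zI)^{-1}\frac{dz}{\sqrt z}.\]
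This shows that $\cG'\subset\cG$. With Minkowski's inequality it also gives, for fixed $x$,
\[\E\big[\|(\hat L-C^{-1/2})x\|^2\one_{\cG'}\big]\le c\|x\|^2\sup_{\|y\|=1}\E\|(\hat C_b-C)y\|^2.\]
The $i$th coordinate of $\hat C_by$ is the sample covariance of two Gaussian variables, whose variances are at most $\kappa$ and $\kappa\sum_{|j-i|\le b}y_j^2$. Its mean is $(C_by)_i$ and its variance is at most $2\kappa^2\nu^{-1}\sum_{|j-i|\le b}y_j^2$. The supremum is thus at most $\|C-C_b\|^2+c(b+1)/n$. Finally
\[\Gamma\theta-\theta=(\hat L-C^{-1/2})C^{1/2}\theta,\qquad\Gamma^\top\theta-\theta=C^{1/2}(\hat L-C^{-1/2})\theta,\]
and the complement of $\cG'$ contributes at most $\Delta^2/n$ to $\omega$. This proves (b).

In (a) the law of $\Gamma$ does not depend on the diagonal matrix $C$. So (a) is the case $C=I$, $b=0$ of (b). \qed

\end{document}
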